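# The Cardinality Induced Formulation of the Un-capacitated Facility Location Problem Can Have Exponentially Shorter Proofs of Optimality

Claude

*Autonomous unpublished manuscript*

Murthy's extended formulation of the Single-Source Un-capacitated Facility Location Problem (SSUFLP) indexes each variable by the number of jobs that its facility (or agent) serves. Its LP bound equals that of the traditional formulation. We ask whether cuts in the new variables can achieve anything that is expensive to achieve in the old ones, and how many agents such cuts must involve. With at least three agents and non-negative costs, inequalities supported on two agents never improve the bound. Inequalities supported on four agents can give an exponential saving. We construct metric instances with m agents and O(m²) jobs that such inequalities solve without branching, while every branch-and-cut proof in the traditional formulation has size $2^{m^{\Omega(1)}}$. The lower bound allows arbitrary split cuts, branching on arbitrary integer disjunctions, and all valid inequalities on up to $m^\delta$ agents, for some δ > 0. On a second family, with at most 2m jobs, four-agent inequalities give the optimum while the traditional formulation needs Ω(m) levels of the Lasserre hierarchy. Three agents suffice for this last separation if $2^m$ jobs are allowed. All three separations concern exact optimality.

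Keywords: Integer Programming, Facility Location, Extended Formulations, Branch-and-Cut.

## 1. Introduction

An instance of SSUFLP has a set M of m agents, a set N of n jobs, opening costs $f_i\ge0$ and assignment costs $c_{ij}\ge0$. It is *metric* if $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$ for all i, i′, j, j′. The traditional formulation is

(**P**$_{xy}$) Minimize $F=\sum_{i,j}c_{ij}x_{ij}+\sum_i f_iy_i$ subject to

$$\sum_{i\in M}x_{ij}=1\qquad \forall j\in N, \tag{1}$$

$$x_{ij}\le y_i\qquad \forall i\in M,\ j\in N,\tag{2}$$

$$x_{ij},\,y_i\in\{0,1\}\qquad \forall i\in M,\ j\in N.\tag{3}$$

Let Z\* be its optimal value and $Z_{LP}$ its LP bound.

Murthy [18] splits every variable according to the *cardinality* of its agent, that is, the number of jobs the agent receives. The resulting formulation (**P**$_{zy}$) is n times larger and has the same LP bound. The case for it is that cuts should work better there, which [18] illustrates on an odd hole with three agents.

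However, a cardinality is just the linear form $\sum_jx_{ij}$. A solver can already branch on this form in (**P**$_{xy}$), or derive split cuts from it. Moreover, each new variable concerns a single agent. One might therefore expect that whatever is proved in (**P**$_{zy}$) can be proved in (**P**$_{xy}$) with modest overhead. We show that this is false.

### 1.1 Literature Review

Valid inequalities for (**P**$_{xy}$) have a long history, for which see Cornuéjols and Thizy [6] and Galli et al. [11]. Gouveia and Saldanha-da-Gama [15] indexed the location variables of a capacitated problem by cardinality. Di Francesco et al. [9] gave cardinality matching inequalities for two agents in the capacitated setting, and [18] extends them to p agents. We do not use the facet or completeness claims of [18].

Cardinality indexing is related to the binarization of integer variables, studied by Bonami and Margot [4], Dash et al. [8] and Aprile et al. [1]. The closest results are in [8]. There, binarization is shown to tighten the split closure strictly on some examples, and to shrink trees that branch on single variables. We know of no earlier superpolynomial separation for a cardinality indexed formulation when the original formulation may use unrestricted split cuts and disjunctions.

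Exponential lower bounds are due to Pudlák [19] for Chvátal–Gomory cuts, Dash [7] for split cuts, and Gläser and Pfetsch [13] for general branching. Our proofs use two results from this area: the degree bound of Grigoriev [16] and the lifting theorem of Garg et al. [12]. We also borrow two ideas. Göös et al. [14] used lifting to obtain systems that are hard for cutting planes but easy once variables may be multiplied. Our Lemma 4.2 adapts the binary search of [13] and the recursion of Fleming et al. [10].

### 1.2 Contributions of this Paper

Let $Z_p$ be the LP bound of (**P**$_{zy}$) after adding all valid inequalities supported on at most p agents. We prove the following.

- For every instance with m ≥ 3, $Z_2=Z_{LP}$ (Theorem 2.1).
- There are metric instances with n ≤ 2m and bounded integer costs for which $Z_4=Z^*$, while (**P**$_{xy}$) needs Ω(m) Lasserre levels (Theorem 3.1).
- With $n\le2^m$ and unrestricted costs, the same holds for $Z_3$ (Theorem 3.2). Hence three is the least p for which no fixed Lasserre level of (**P**$_{xy}$) dominates $Z_p$.
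- There are metric instances with n = O(m²) and polynomially bounded costs for which $Z_4=Z^*$, and (**P**$_{zy}$) also has a branching proof with O(m²) nodes, while branch-and-cut on (**P**$_{xy}$) needs size $2^{m^{\Omega(1)}}$ (Theorem 4.1).

The last is the principal result. All three families contain agents whose cardinalities record decisions taken at other agents. In (**P**$_{xy}$), the variables of such an agent only repeat existing variables. In (**P**$_{zy}$), they hold conditional copies of the solution, which cuts on few agents can test and compare.

## 2.0 The Extended Formulation and its p-Agent Inequalities

For k = 1, …, n, the binary variable $y_{ik}$ indicates that agent i has cardinality k. The binary variable $z_{ijk}$ indicates that, in addition, i serves job j. The constraints of (**P**$_{zy}$) are

$$\sum_{i}\sum_kz_{ijk}=1\qquad\forall j,\tag{4}$$

$$z_{ijk}\le y_{ik}\qquad\forall i,j,k,\tag{5}$$

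$$\sum_jz_{ijk}=k\,y_{ik}\qquad\forall i,k,\tag{6}$$

$$\sum_{k<n}y_{ik}+\sum_{i'}y_{i'n}\le1\qquad\forall i.\tag{7}$$

In this formulation we use the abbreviations

$$x_{ij}=\sum_{k\ge1}z_{ijk},\qquad y_i=\sum_{k\ge1}y_{ik},\qquad y_{i0}=1-y_i,\qquad z_{ij0}=0.\tag{8}$$

The objective is again F. The feasible solutions correspond to the assignments of jobs to agents, and the optimal value is Z\*. We write LP(z, y) for the LP relaxation. By (8), it maps into the LP relaxation of (**P**$_{xy}$).

**Definition 2.1** A *p-agent inequality* of either formulation is a linear inequality that holds for all its feasible solutions and contains the variables of at most p agents. $LP_p$ is the set of points of LP(z, y) that satisfy all p-agent inequalities of (**P**$_{zy}$), and $Z_p$ is the minimum of F on $LP_p$.

The cardinality matching inequalities of [18] also carry coefficients on agents outside their p principal ones. Definition 2.1 does not allow this.

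By the separation theorem, a point of LP(z, y) lies in $LP_p$ exactly when it has the following property: for each set W of at most p agents, some random feasible solution agrees with it in expectation on the variables of W. In particular, $LP_p$ is a polytope. Each W contributes the convex hull of at most $(n+1)^p$ transportation polytopes, so for fixed p the bound $Z_p$ is the value of an LP of polynomial size [2].

### 2.1 Two Agents

**Theorem 2.1** If m ≥ 3 and the costs are non-negative, then $Z_2=Z_{LP}$.

**Proof:** By (8), $Z_2\ge Z_{LP}$. For the converse, let (x, y) be an optimal LP solution of (**P**$_{xy}$). Let θ be uniform on (0, 1), and put $S_i(\theta)=\{j: x_{ij}>\theta\}$. Define

$$y_{ik}=\Pr[\,|S_i(\theta)|=k\,],\qquad z_{ijk}=\Pr[\,j\in S_i(\theta),\ |S_i(\theta)|=k\,].$$

Constraints (4)–(6) hold. The left side of (7) equals $\max_jx_{ij}+\sum_{i'\ne i}\min_jx_{i'j}$, which is at most 1 by (1). Aggregation returns x and the opening values $\max_jx_{ij}\le y_i$. The cost is therefore at most $Z_{LP}$.

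For two agents i and i′, the sets $S_i(\theta)$ and $S_{i'}(1-\theta)$ are disjoint, since $x_{ij}+x_{i'j}\le1$. Give these sets to i and i′, and all other jobs to a third agent. This random solution has the required expectation, so the point lies in $LP_2$. □

### 2.2 Instances with Depots

Our instances are built from the following data:

- a set A of *sites* and a set D of *depots*;
- a family 𝒞 of subsets of A, each of size two or three;
- non-negative integers $w_{ta}$ and $d_a$ for t ∈ D and a ∈ A;
- a positive integer μ.

The agents are the sites and depots, with opening costs $f_a=d_a+\mu\sum_tw_{ta}$ and $f_t=0$. There are two kinds of jobs.

i) Each C ∈ 𝒞 is a *cover job*. It costs μ at the sites in C, and 2μ elsewhere.

ii) Each pair (t, a) has a *group* of $w_{ta}$ *probes*. Each costs μ at a, 2μ at t, and 3μ elsewhere. If the group is non-empty, j(t, a) denotes a fixed member.

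The *eligible* agents are the sites of C in i), and a and t in ii). All assignment costs lie in [μ, 3μ], so the instance is metric.

For a cover job C and a probe j of the group (t, a), define

$$\ell_C=1-\sum_{a\in C}x_{aC},\qquad o_C=\sum_{a\in C}(y_a-x_{aC}),\qquad \ell_j=(1-x_{aj}-x_{tj})+(y_a-x_{aj}).\tag{9}$$

Let Λ be the sum of the *losses* ℓ over all jobs. On either LP relaxation the quantities (9) are non-negative. The loss of a job is also at least the amount of it assigned to ineligible agents. Substituting the costs gives

$$F=F_0+\sum_{a}d_ay_a+\mu\Lambda,\qquad\text{where } F_0=\mu\Big(|\mathcal C|+2\sum_{t,a}w_{ta}\Big).\tag{10}$$

From (9) we also have

$$\sum_{a\in C}y_a-1=o_C-\ell_C,\qquad |(1-x_{tj})-y_a|\le\ell_j.\tag{11}$$

Suppose B ⊆ A meets every C. Open B and the depots, and serve the cover jobs from B. Send each probe to its site if that is open, and otherwise to its depot. Then Λ = 0, so $Z^*\le F_0+\sum_{a\in B}d_a$.

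For a depot t and a set K ⊆ {0, …, n} of cardinalities, put

$$u_t(K)=\sum_{k\in K}y_{tk},\qquad u_{ta}(K)=\sum_{k\in K}\big(y_{tk}-z_{t,j(t,a),k}\big).\tag{12}$$

In a feasible solution, $u_t(K)$ indicates that the cardinality of t lies in K, and $u_{ta}(K)=u_t(K)(1-x_{t,j(t,a)})$.

**Lemma 2.1** Suppose $w_{ta}\ge1$ for all a ∈ C. Then the following are (|C|+1)-agent inequalities:

$$-\ell_C-\sum_{a\in C}\ell_{j(t,a)}\ \le\ \sum_{a\in C}u_{ta}(K)-u_t(K)\ \le\ o_C+\sum_{a\in C}\ell_{j(t,a)}.\tag{13}$$

**Proof:** Only the variables of t and the sites of C occur. Consider a feasible solution. If the cardinality of t is outside K, the middle expression is zero. Otherwise it is $\sum_{a\in C}(1-x_{t,j(t,a)})-1$, and (11) applies. □

## 3.0 Comparison with the Lasserre Hierarchy

A *pseudo-expectation of degree r* for a set of equations in binary variables is a linear functional Ẽ on the polynomials of degree at most r. It satisfies Ẽ[1] = 1 and is non-negative on squares. It vanishes on multiples of the equations, and on multiples of ξ² − ξ for each variable ξ.

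Level r of the Lasserre hierarchy for (**P**$_{xy}$) minimizes Ẽ[F] over the pseudo-expectations of degree 2r for (1) that satisfy Ẽ[gq²] ≥ 0. Here g is the slack of any inequality of the LP relaxation, and q is any polynomial of degree less than r.

We call a family of graphs *expanders* if, for a fixed constant γ > 0, every set U of at most half the vertices has a cut δ(U) with at least γ|U| edges. There are infinite families of 3-regular and of 4-regular expanders [3].

**Theorem A** (Grigoriev [16]) Let G range over 3-regular expanders. Give each vertex v a charge $\chi_v\in\{0,1\}$, with odd total. Then the parity equations $\prod_{e\ni v}(1-2\xi_e)=(-1)^{\chi_v}$ have a pseudo-expectation of degree Ω(|V(G)|).

The next lemma is a variant of the reduction from parity equations to matchings in [5, 16].

**Lemma 3.1** For infinitely many h there is a graph H with 2h+1 vertices, all of degree two or three, such that

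a) H has a matching of size h, and

b) the equations $\sum_{a\ni v}\eta_a=1$, for v ∈ V(H), have a pseudo-expectation of degree Ω(h).

**Proof:** Take a 3-regular expander G, which has an even number of vertices. Replace each vertex by a triangle, with one of the three old edges at each corner. The old edges form a perfect matching. Subdividing one old edge e\* gives a graph H that satisfies a).

Give each old edge e ≠ e\* the value $\xi_e$, and give the halves of e\* the values $\xi_{e^*}$ and $1-\xi_{e^*}$. Require the three values entering each triangle to have odd sum. These are parity equations in which all charges but one equal 1, so Theorem A applies.

If a triangle edge joins corners with entering values α and β, give it the value (1−α)(1−β). At a binary point satisfying the parity equation of a triangle, the values at each of its corners sum to 1. The values at the subdivision vertex always sum to 1.

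Thus each equation in b), and each equation $\eta_a^2=\eta_a$, follows in bounded degree from one parity equation and the equations $\xi_e^2=\xi_e$. Substituting the values for η at most doubles degrees, and gives the required functional. □

**Theorem 3.1** There are a constant c > 0 and, for infinitely many m, a metric instance with m agents, n ≤ 2m jobs and integer costs at most 24, such that $Z_4=Z^*$, while every Lasserre level r ≤ cm of (**P**$_{xy}$) has value at most Z\* − 1.

**Proof:** Take H from Lemma 3.1. The sites are the edges of H. For each vertex, the set of edges at that vertex belongs to 𝒞. There is one depot t, with $w_{ta}=1$. Put $d_a=2$ and μ = 8. Since H has an edge cover of size h+1, we have $Z^*\le F_0+2h+2$.

Let $K=\{k:k\ge|A|-h\}$, and write $u=u_t(K)$ and $u_a=u_{ta}(K)$. Consider a point of $LP_4$. Summing the left inequality of (13) over the vertices of H gives

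$$\sum_au_a\ge\big(h+\tfrac12\big)u-\Lambda.\tag{14}$$

In a feasible solution where t has cardinality k, the number of probes that t does not serve is $|A|-k+\sum_Cx_{tC}$. This gives the two 1-agent inequalities

$$\sum_au_a\le hu+\sum_Cx_{tC},\tag{15}$$

$$\sum_a(1-x_{t,j(t,a)})\ge\sum_au_a+(h+1)(1-u).\tag{16}$$

Since $\sum_Cx_{tC}\le\Lambda$, inequalities (14) and (15) give u ≤ 4Λ. Then (11), (16) and (14) give

$$\sum_ay_a\ \ge\ h+1-\tfrac u2-2\Lambda\ \ge\ h+1-4\Lambda.$$

By (10), $F\ge F_0+2h+2$. Hence $Z_4=Z^*=F_0+2h+2$.

In (**P**$_{xy}$), substitute $y_t=1$ and $y_a=\eta_a$. Put $x_{aj}=\eta_a$ whenever a is eligible for j, and $x_{tj}=1-\eta_a$ for the probe j of a. Set all other variables to zero.

The equations (1) follow from those of Lemma 3.1. Every variable and every slack is one of 0, 1, $\eta_a$ and $1-\eta_a$. Hence Ẽ[gq²] = Ẽ[(gq)²] ≥ 0 for each slack g. We obtain a feasible functional at level Ω(m) with Ẽ[Λ] = 0 and $\tilde E[\sum_ay_a]=h+\frac12$. Its value is Z\* − 1. □

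**Example 1.** The derivation (14)–(16) also applies when H is a cycle of length 2h+1. The sets C then have size two, so 3-agent inequalities give the optimum for every h. The corresponding odd hole inequality of (**P**$_{xy}$) involves all 2h+1 sites. □

**Theorem 3.2** There are a constant c > 0 and, for infinitely many m, a metric instance with m agents and $n\le2^m$ jobs, such that $Z_3=Z^*$, while every Lasserre level r ≤ cm of (**P**$_{xy}$) has value at most Z\* − 1.

**Proof:** The sites are again the edges of H, now numbered 0, …, m−2. Let 𝒞 consist of the pairs of adjacent edges. A set meets every C exactly when its complement is a matching, so the smallest such set has size |A| − h. Use one depot t, with $w_{ta}=2^a$, and put $d_a=2$. For large m we have $n\le2^m$.

Consider a point of $LP_3$ with Λ = 0, and a cardinality k ≥ 0 with $y_{tk}>0$. Let $k_a$ be the binary digit of k with weight $2^a$. We show by downward induction on a that $z_{tjk}=k_ay_{tk}$ for every probe j of a.

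Take a random feasible solution that agrees with the point on W = {t, a}, and condition on t having cardinality k. The following hold with probability one.

- The depot serves no cover job.
- By induction, the probes of sites a′ > a that it serves are exactly those with $k_{a'}=1$.
- It serves all probes of a or none. This follows from (11), because their losses are non-negative, depend only on W and have mean zero.

The remaining groups contain fewer than $2^a$ jobs in total. So t serves the probes of a exactly when $k_a=1$, which completes the induction.

Let $B_k=\{a:k_a=0\}$. With K = {k}, the 3-agent inequalities (13) show that $B_k$ meets every C. By (11),

$$\sum_ay_a=\sum_{k\ge0}y_{tk}|B_k|\ge|A|-h.$$

The polytope $LP_3$ does not depend on μ. We may therefore choose μ so large that $2\sum_ay_a+\mu\Lambda\ge2(|A|-h)$ also holds at each of its vertices with Λ > 0. Then $Z_3=Z^*=F_0+2(|A|-h)$.

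For the Lasserre bound, substitute $y_t=1$ and $y_a=1-\eta_a$. For a probe j of a, put $x_{aj}=1-\eta_a$ and $x_{tj}=\eta_a$. For C = {a, b} with a < b, put $x_{aC}=1-\eta_a$ and $x_{bC}=\eta_a$. Set all other variables to zero.

The only new kind of slack is $1-\eta_a-\eta_b$ for adjacent a and b. Modulo the equation at their common vertex, it is zero or the variable of the third edge. As before, we obtain a feasible functional at level Ω(m), with value Z\* − 1. □

## 4.0 Comparison with Branch-and-Cut

The instances of Section 3.0 rest on a parity argument, which split cuts handle well. A separation from branch-and-cut needs a different construction.

A *disjunction* is a pair g ≥ 0, g ≤ −1, where g is an affine form with arbitrary integer coefficients. A *split cut* for a linear system is a rational inequality valid for both polyhedra obtained by adding one side of a disjunction to the system.

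**Definition 4.1** Let the costs be integers. A *q-proof* for a formulation is a tree of linear systems with the following properties.

i) The root consists of the LP relaxation and the inequality F ≤ Z\* − 1.

ii) At any node one may successively add q-agent inequalities and split cuts for the current system, and then branch on a disjunction.

iii) The system at each leaf has no real solution.

The *size* of the proof is the number of nodes plus the number of added inequalities.

A run of branch-and-cut that uses these cuts and disjunctions, and prunes by infeasibility or by bound, yields such a proof.

**Theorem 4.1** There are a constant δ > 0 and, for infinitely many m, a metric instance with m agents, O(m²) jobs and integer costs at most $m^{O(1)}$, such that:

a) $Z_4=Z^*$;

b) (**P**$_{zy}$) has a proof with O(m²) nodes and no added inequalities;

c) for $q\le m^\delta$, every q-proof for (**P**$_{xy}$) has size at least $2^{m^\delta}$.

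### 4.1 The Instances

Let G = (V, E) be a 4-regular expander with ν = 2|V| edges, and fix a vertex $v_0$. Give $v_0$ *demand* 3 and every other vertex demand 2. The demands sum to ν+1. So every orientation of G has a *deficient* vertex, whose out-degree is below its demand.

Let L be a sufficiently large fixed power of ν. We describe an orientation indirectly. Each edge e has a *pointer* $\pi_e\in\{1,\dots,L\}$ and a *table* $\theta_e$, which maps {1, …, L} to the ends of e. The tail of e is $\theta_e(\pi_e)$.

A *label* ω of a vertex v specifies a pointer $\omega_e$ for each edge at v, and has dem(ω) equal to the demand of v. Each label of $v_0$ also has a *lax* copy, with demand 2. Let $\Omega_v$ be the set of all labels of v.

We use the following binary variables.

- $P_\omega$ indicates that ω is chosen.
- $T_{erv}$ indicates that $\theta_e(r)=v$.
- For $\omega\in\Omega_v$ and O ⊆ δ(v), $Q_{\omega O}$ indicates that $O=\{e\in\delta(v):\theta_e(\omega_e)=v\}$.
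- For |O| < dem(ω), $R_{\omega O}$ is a slack variable.

For all vertices v, edges e = vv′, values r and labels $\omega\in\Omega_v$, impose

$$\sum_{\omega\in\Omega_v}P_\omega=1,\qquad \sum_{\omega\in\Omega_v:\ \omega_e=r}P_\omega+\sum_{\omega\in\Omega_{v'}:\ \omega_e\ne r}P_\omega=1,\tag{17a}$$

$$T_{erv}+T_{erv'}=1,\tag{17b}$$

$$\sum_OQ_{\omega O}=1,\qquad T_{e\omega_ev}+\sum_{O\not\ni e}Q_{\omega O}=1,\tag{17c}$$

$$P_\omega+Q_{\omega O}+R_{\omega O}=1\qquad\text{for } |O|<\mathrm{dem}(\omega).\tag{17d}$$

While some equation $\xi_1+\dots+\xi_k=1$ has k > 3, introduce two new variables σ and σ′ and replace it by

$$\xi_1+\xi_2+\sigma=1,\qquad \sigma+\sigma'=1,\qquad \sigma'+\xi_3+\dots+\xi_k=1.$$

The old equation is the alternating sum of these three. In the end the system reads $\sum_{a\in C}\xi_a=1$ for C ∈ 𝒞, with |C| ≤ 3. Its variables are the sites A.

Let $A_0$ consist of all sites except the slacks $R_{\omega O}$, and put $s=|A_0|$. Each $b\in A_0$ has its own depot $t_b$. This depot has s probes for b, one probe for every other site of $A_0$, and none for the slacks. Thus $\nu<m\le\nu^{O(1)}$, |𝒞| = O(m) and n = O(m²).

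Let κ be a positive integer, to be fixed in the next proof, and put μ = 2κ. Let $d_a$ be κ times the number of sets C containing a, plus 1 if a is the variable $P_\omega$ of a lax label. Write y(lax) for the sum of $y_a$ over those sites. Put $\Lambda'=\Lambda+\sum_Co_C$ and $F_1=F_0+\kappa|\mathcal C|$. By (10) and (11), on either LP relaxation,

$$F=F_1+y(\mathrm{lax})+\kappa\Big(2\Lambda+\sum_C(o_C-\ell_C)\Big)\ \ge\ F_1+y(\mathrm{lax})+\kappa\Lambda'.\tag{18}$$

An integer solution ξ of the system, not necessarily binary, defines a point X(ξ) in the variables of (**P**$_{xy}$). Put $y_t=1$ and $y_a=\xi_a$. Put $x_{aj}=\xi_a$ whenever a is eligible for j, and $x_{tj}=1-\xi_a$ for the probes of (t, a). All other entries are zero. This point satisfies (1), and all quantities (9) vanish at it. So its cost is $F_1+y(\mathrm{lax})$.

An Eulerian orientation of G, with constant tables and a lax label at $v_0$, gives a binary ξ. Hence $Z^*\le F_1+1$.

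### 4.2 Short Proofs for (P$_{zy}$)

**Proof of Theorem 4.1 a):** Let K = {0, …, s−1}. For $a,b\in A_0$, write $u_b=u_{t_b}(K)$ and $u_{ba}=u_{t_ba}(K)$. We show that the numbers $u_{ba}$ behave like the products $y_by_a$, as in the matrix relaxation of Lovász and Schrijver [17].

Let $\varepsilon_b$ be the total loss of the group $(t_b,b)$, plus the sum of $x_{t_bj}$ over the jobs j for which $t_b$ is ineligible. It involves only the agents b and $t_b$, and $0\le\varepsilon_b\le\Lambda$ on LP(z, y).

Consider a feasible solution with $\varepsilon_b=0$. If $y_b=0$, the depot serves the s probes of b. If $y_b=1$, it serves at most s−1 jobs. Since $\varepsilon_b$ is a non-negative integer, every feasible solution satisfies

$$|u_b-y_b|\le\varepsilon_b.\tag{19a}$$

By (11), it also satisfies $|u_{ba}-y_by_a|\le\varepsilon_b+\ell_{j(t_b,a)}$. Moreover, $y_ay_b\le o_C$ for distinct a, b ∈ C, because at most one of them serves C. We obtain the 4-agent inequalities

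$$|u_{ba}-u_{ab}|\le\varepsilon_a+\varepsilon_b+\ell_{j(t_b,a)}+\ell_{j(t_a,b)},\tag{19b}$$

$$u_{ba}\le\varepsilon_b+\ell_{j(t_b,a)}+o_C\qquad\text{for distinct } a,b\in C\cap A_0.\tag{19c}$$

Now take a point of $LP_4$. It has $u_{ba}\ge0$. By (11), (13) and (19), each of the following holds with error at most 5Λ′:

$$u_{ba}=u_{ab},\tag{20a}$$

$$\sum_{a\in C}u_{ba}=y_b\qquad\text{for } C\subseteq A_0,\tag{20b}$$

$$u_{ba}=0\qquad\text{for distinct } a,b\in C\cap A_0,\tag{20c}$$

$$\sum_{a\in C}y_a=1.\tag{20d}$$

Suppose first that (20) holds exactly. Put $\langle b,a\rangle=u_{ba}$ and extend bilinearly to sums of sites. Taking alternating sums shows that (20b) and (20d) also hold for the long equations in (17a) and (17c).

For $\omega\in\Omega_v$, equations (17c), (20b) and (20c) give

$$\sum_{e\in\delta(v)}\langle P_\omega,T_{e\omega_ev}\rangle=\sum_O|O|\,\langle P_\omega,Q_{\omega O}\rangle\ \ge\ \mathrm{dem}(\omega)\,y_{P_\omega}.\tag{21}$$

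Sum (21) over all labels of all vertices. By (17a) and (20d), the right side becomes ν + 1 − y(lax).

Let $p_{ver}$ be the sum of $P_\omega$ over the labels $\omega\in\Omega_v$ with $\omega_e=r$. On the left side, the edge e = vv′ contributes

$$\sum_r\big(\langle p_{ver},T_{erv}\rangle+\langle p_{v'er},T_{erv'}\rangle\big).$$

The form $p_{ver}-p_{v'er}$ is a difference of two equations in (17a). So (20a) and (20b) allow us to replace $p_{v'er}$ by $p_{ver}$. By (17b), the contribution is then $\sum_{\omega\in\Omega_v}y_{P_\omega}=1$. The left side is therefore ν, and y(lax) ≥ 1.

This calculation adds up $m^{O(1)}$ instances of (20) and of $u_{ba}\ge0$, with multipliers of absolute value at most 4. Carrying the errors along, it gives y(lax) ≥ 1 − κΛ′ for some integer $\kappa=m^{O(1)}$ that does not depend on the costs. Fix this κ. Then (18) gives $Z_4=Z^*=F_1+1$. □

**Proof of Theorem 4.1 b):** At the root, $F\le F_1$ and (18) force Λ′ = 0 and y(lax) = 0. In particular, (20d) holds.

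We claim that a point of the root system with $y_b\in\{0,1\}$ satisfies $u_{ba}=y_by_a$ for all $a\in A_0$. Write $t=t_b$.

- If $y_b=1$, at most s−1 jobs have $x_{tj}>0$. By (5) and (6), $y_{tk}=0$ for k ≥ s. Hence $u_{ba}=1-x_{t,j(t,a)}=y_a$.
- If $y_b=0$, the s probes of b have $x_{tj}=1$. Then $y_{t0}=0$, and $z_{tjk}=y_{tk}$ for these probes and all k. By (6), $y_{tk}=0$ for k < s. Hence $u_{ba}=0$.

Write the equations (20a)–(20c) as O(m²) inequalities g ≥ 0, and branch on them one after another. On the side g ≤ −1, branch further on $y_b\le0$ or $y_b\ge1$, and in the case of (20a) also on $y_a$. By the claim and (20d), the resulting systems are infeasible.

The one remaining node satisfies (20) exactly, so it has y(lax) ≥ 1 and is infeasible too. □

### 4.3 No Short Proof for (P$_{xy}$)

Let Π be the set of all pointer vectors, and Θ the set of all table vectors. A *triangle* is a set

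$$\{(\pi,\theta)\in\Pi\times\Theta:\ \varphi(\pi)<\psi(\theta)\},$$

where φ and ψ map into a totally ordered set. Rectangles are triangles, and so is the intersection of a triangle with a rectangle.

A *triangle derivation* is a list of triangles that ends with Π × Θ, in which each member satisfies one of two conditions:

- it is contained in the union of two earlier members; or
- some fixed vertex is deficient in all the orientations that it describes.

A *subcube derivation* is defined in the same way, with members that are sets of orientations obtained by fixing the directions of some edges. It ends with the set of all orientations. Its *width* is the largest number of edges fixed in one member.

The lifting theorem for triangle-dags, applied to the problem of finding a deficient vertex, reads as follows.

**Theorem B** (Garg, Göös, Kamath and Sokolov [12]) Let L be a sufficiently large fixed power of ν. If every subcube derivation has width at least w, then every triangle derivation has length $\nu^{\Omega(w)}$.

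**Lemma 4.1** Every triangle derivation has length $\nu^{\Omega(\nu)}$.

**Proof:** We use the standard expansion argument for width. For each member of a subcube derivation, choose a smallest U ⊆ V that contains a deficient vertex of each of its orientations. Suppose the member is non-empty, so that U ≠ ∅.

Call an edge *available* to a vertex if the member permits that vertex to be its tail. The demands in U cannot all be met. By Hall's theorem, some subset of U has fewer available edges than its total demand. That subset always contains a deficient vertex, so it equals U. Thus at most 2|U| edges are available to U.

Exactly 2|U| + |δ(U)|/2 edges meet U, and each of them that is unavailable is fixed. So the member fixes at least |δ(U)|/2 edges.

For the last member this forces U = V. Members of the second kind have |U| ≤ 1, and |U| is subadditive under unions. Hence some member has |V|/3 ≤ |U| ≤ 2|V|/3. By expansion it fixes Ω(ν) edges, and Theorem B applies. □

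Each pair (π, θ) determines an integer solution ξ of the system of Section 4.1. Choose at each vertex the non-lax label given by π, read T and Q from θ, and solve for the remaining variables. Each variable in $A_0$ is binary and depends on π alone or on θ alone. A slack equals $1-P_\omega-Q_{\omega O}$, which may be −1.

Consequently X(ξ) is an integer vector of the form X′(π) + X″(θ). It satisfies (1) and has cost Z\* − 1. For an affine form g, the set

$$\Gamma(g)=\{(\pi,\theta):\ g(X'(\pi)+X''(\theta))<0\}$$

is therefore a triangle.

We say that a list of triangles *covers* a set if one of its members contains the set. A *step* appends a triangle contained in the union of two members.

**Lemma 4.2** Let $|\Pi|<2^h$. Suppose that a tree with λ leaves proves, by branching alone, that a system of ρ inequalities g ≥ 0 has no integer solution. Then any list that covers each of the sets Γ(g) can be extended to cover Π × Θ in at most $2(\rho+\lambda)\lambda^{1+\log_2h}$ steps.

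**Proof:** Put J = ρ + λ, which bounds the number of inequalities at any node, and put $\tau=1+\log_2h$.

A *frame* is a pair of maps φ, ψ from Π and Θ into a totally ordered set. It defines U = {φ < ψ} and B = {φ = ψ}. If Δ = {φ′ < ψ′} is a triangle, then so is U ∪ (B ∩ Δ), as one sees by comparing (φ, φ′) with (ψ, ψ′) lexicographically. We prove the following by induction on the tree.

*Claim.* Consider a node with λ′ leaves in its subtree, and any frame. Suppose U ∪ (B ∩ Γ(g)) is covered for each inequality g ≥ 0 of the node. Then U ∪ B can be covered in at most $2J(\lambda')^{\tau}-J$ steps.

The lemma is the case of the root, with φ = ψ = 0.

At a leaf, Farkas' lemma gives a non-negative combination of the forms g that is identically −1. Always Γ(g+g′) ⊆ Γ(g) ∪ Γ(g′). So we may append U ∪ (B ∩ Γ(g)) for the successive partial sums g. This takes at most J steps and ends with U ∪ B.

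At an inner node, let the children add $g_1\ge0$ and $g_2=-1-g_1\ge0$, and let their subtrees have $\lambda_1\le\lambda_2$ leaves. By integrality, $\Gamma(g_1)$ and $\Gamma(g_2)$ partition Π × Θ. We first cover the triangle

$$\Delta=U\cup(B\cap\Gamma(g_2)).$$

By sorting Π, we can write Δ = {α(π) < β(θ)}, where α and β are integers with h bits. Let $\Delta_i$ be the set on which the first i bits of α form a smaller number than the first i bits of β. Then

$$\emptyset=\Delta_0\subseteq\Delta_1\subseteq\dots\subseteq\Delta_h=\Delta.$$

Suppose that $\Delta_{i-1}$ is covered. Consider the lexicographically ordered frame

$$\varphi_i=(\text{first } i-1\text{ bits of }\alpha,\ \ 1+\text{bit } i\text{ of }\alpha),\qquad \psi_i=(\text{first } i-1\text{ bits of }\beta,\ \ \text{bit } i\text{ of }\beta).$$

Its sets satisfy $U_i=\Delta_{i-1}$ and $U_i\cup B_i=\Delta_i$. Since $B_i\subseteq\Delta$, we have

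$$B_i\cap\Gamma(g)\subseteq U\cup(B\cap\Gamma(g)),\qquad B_i\cap\Gamma(g_1)\subseteq U.$$

When g ≥ 0 is an inequality of the current node, the sets on the right are covered. So at most J steps establish the hypothesis of the Claim for the first child and this frame. By induction, $\Delta_i$ is covered after at most $2J\lambda_1^\tau$ steps in all.

After h such rounds, Δ is covered. The hypothesis of the Claim now holds for the second child and the original frame, and $2J\lambda_2^\tau-J$ further steps cover U ∪ B. Finally,

$$h\lambda_1^\tau+\lambda_2^\tau=\lambda_1(2\lambda_1)^{\tau-1}+\lambda_2^\tau\le(\lambda_1+\lambda_2)^\tau.$$

This proves the Claim. □

**Lemma 4.3** Let g ≥ 0 be a q-agent inequality of (**P**$_{xy}$), with q < m. Then Γ(g) is covered by a list of $2^{O(q)}$ triangles, each satisfying one of the two conditions of a derivation.

**Proof:** Let W be the set of agents of the inequality. Say that an equation (17d) *fails* at (π, θ) if $P_\omega=Q_{\omega O}=1$. It fails on a rectangle, and the vertex of ω is deficient throughout this rectangle. Each site occurs in at most 11 equations (17d), so k ≤ 11q of them meet W. Denote their rectangles by $\Pi_i\times\Theta_i$.

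Suppose none of these k equations fails. Then the entries of X(ξ) that belong to W are binary, satisfy (2), and assign no job twice. Giving all other jobs to an agent outside W completes them to a feasible solution, so g ≥ 0 holds. Hence Γ(g) lies in the union of the k rectangles.

Begin the list with these rectangles. Partition Π into at most $2^k$ classes according to membership in the sets $\Pi_i$. For each class Π′, at most k steps produce the rectangle

$$\Pi'\times\bigcup_{i:\ \Pi'\subseteq\Pi_i}\Theta_i,$$

which contains Γ(g) ∩ (Π′ × Θ). Then append the triangles Γ(g) ∩ (Π″ × Θ), where Π″ grows by one class at a time. □

**Proof of Theorem 4.1 c):** Consider a q-proof of size S, with q ≤ ν. Move all its q-agent inequalities to the root.

Scale each split cut to the form g ≥ 0 with integer coefficients, and replace it by a branching on g. On the side g ≤ −1, branch on the disjunction that defines the cut. Both resulting systems are infeasible.

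We obtain a tree that uses branching alone. It has λ ≤ 2S leaves and ρ ≤ S + O(mn) inequalities at the root.

The sets Γ of the equations (1) and of F ≤ Z\* − 1 are empty. Every other inequality at the root is valid and involves at most ν agents, so Lemma 4.3 applies to it. Since $|\Pi|=L^\nu$, we may take h = ν² in Lemma 4.2 when ν is large. This produces a triangle derivation of length at most

$$\rho\,2^{O(\nu)}+2(\rho+\lambda)\lambda^{1+2\log_2\nu}\ \le\ 2^{O(\nu)}(2S)^{O(\log\nu)}.$$

By Lemma 4.1, this length is at least $\nu^{\Omega(\nu)}$. Hence $S\ge2^{\Omega(\nu)}$. Since $m\le\nu^{O(1)}$, the statement follows for a small enough δ > 0 and all large ν. □

## 5.0 Concluding Remarks

Disaggregation by cardinality leaves the LP bound of SSUFLP unchanged, even after all 2-agent inequalities are added. With 4-agent inequalities, or with general branching alone, it can replace an exponentially long proof of optimality by a polynomial one. The saving persists when the traditional formulation may branch on the same cardinalities. This gives a rigorous form to the suggestion in [18] that the value of the formulation appears once cuts are added. As in [18], the cuts behind Theorems 3.1 and 4.1 only divide an agent's cardinalities into a lower and an upper interval.

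Our instances were constructed for the purpose, and the hardness we prove concerns the last unit of the gap. The results do not address typical instances or constant relative gaps.

The case of three agents is only partly settled. Theorem 3.2 forces Ω(log n) Lasserre levels. We do not know whether 3-agent inequalities can outperform $n^{\Omega(1)}$ levels, or give a superpolynomial saving over branch-and-cut.
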